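# Optimal Pancake Sorting Can Require Linearly Many Gap Increasing Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every pancake stack can be sorted without ever increasing its number of gaps. We ask whether this can always be done optimally, as it can when arbitrary reversals are allowed, and we show that it cannot. First, for every $k$ we construct a stack of $O(k)$ pancakes for which every optimal solution begins with $k$ consecutive gap increasing moves. We then construct, for every $m$, a stack of $O(m)$ pancakes for which any solution that is $\Delta$ moves longer than optimal contains at least $m-89\Delta$ gap increasing moves. In the worst case, pruning these moves therefore lengthens the shortest solution by a constant factor.

## 1 Background

This section fixes notation, poses our question, and recalls the breakpoint graph.

### 1.1 The Pancake Puzzle and the Gap Heuristic

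A **state** $\pi$ is a stack of pancakes of sizes $1,\dots,N$, resting on a plate of size $N+1$. The **move** or **flip** $M_i$ reverses the top $i$ pancakes. A **solution** is a sequence of flips that leaves the sizes increasing from top to bottom, and $h^*(\pi)$ is the length of an optimal one.

Two neighbours in the stack, possibly including the plate, form an **adjacency** if their sizes differ by $1$, and a **gap** otherwise. A **strip** is a maximal run of pancakes with no gap inside it. The **gap heuristic** $h^G(\pi)$ counts the gaps (Helmert 2010). A flip changes this count by at most one, and is **gap increasing** if it raises it. A solution with $r$ gap increasing moves therefore has length at least
$$h^G(\pi)+2r. \tag{1}$$

### 1.2 Gap Increasing Moves

Extending work of Fischer and Ginzinger (2005), Valenzano and Yang (2017) showed that any non-goal state can lose a gap within three moves. None of the moves they use is gap increasing. Thus $h^G$ has no local minima, and every state has a solution of length at most $3h^G(\pi)$ with no gap increasing move.

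We ask whether there is always an *optimal* solution of this kind. If there were, an optimal solver could prune all gap increasing moves.

The answer is yes for two closely related problems. For unrestricted reversals, Hannenhalli and Pevzner (1996) proved the conjecture of Kececioglu and Sankoff (1995) that some optimal solution never increases the number of gaps. For burnt pancakes, adjacent pancakes can be merged without changing the optimal cost (Cibulka 2011). We know of no earlier answer for the ordinary pancake puzzle. Theorems 4.1 and 4.2 show that there the answer is no, by a margin that can be linear in $N$.

### 1.3 Signings and the Breakpoint Graph

Give each pancake two **faces**, and give the plate one. A flip turns over every pancake that it moves, and we now also allow $M_1$. A **signing** of $\pi$ specifies which face of each pancake must point up in the goal. Every solution of $\pi$ solves exactly one signing, and a solution of any signing solves $\pi$. Changing the sign of a pancake is equivalent to turning it over in the initial stack.

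A **contact** is a pair of touching faces. Suppose that face $t$ is on top and the spatula is inserted between a downward face $v$ and an upward face $u$. We say that the flip **lands on** $u$. It **cuts** the contact $\{v,u\}$, **makes** the contact $\{t,u\}$, and puts $v$ on top.

The **breakpoint graph** of a signing (Bafna and Pevzner 1996) has the faces as vertices. Its **black edges** are the initial contacts and its **gray edges** are the goal contacts. A contact that is both black and gray is a **bond**. Apart from the bonds, the graph consists of alternating **cycles** and one alternating **path**. The path runs from the initial top face to the final top face, and may be a single vertex.

We write $b$ for the number of gray edges that are not bonds, and $c$ for the number of cycles.

## 2 Steps, Entries, and Extra Flips

In this section, we describe the solutions of a signing whose length is close to $b+c$. The last flip that makes a given gray edge, other than a bond, is a **step**. The first flip that lands on a face of a given cycle is the **entry** of that cycle. All other flips are **extra**. In particular, the first flip to cut a bond is extra.

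Our first lemma restates the lower bound of Labarre and Cibulka (2011).

**Lemma 2.1.** *A solution with $E$ extra flips has length $b+c+E$.*

*Proof.* A face of a cycle cannot be on top until its black edge has been cut, which requires a landing on that cycle. An entry therefore does not make a gray edge, so the $b$ steps and $c$ entries are distinct flips. ∎

**Lemma 2.2.** *Suppose that $t$ is on top and the next flip enters a cycle $Z$ by landing on $u$. As long as no extra flip occurs, the following flips make the gray edges of $Z$ in cyclic order, starting from the face that the entry put on top. The last of these lands on $u$ and returns $t$ to the top. The only interruptions are complete sequences of the same kind for cycles not entered before.*

*Proof.* We use induction on the number of cycles not yet entered. Suppose that a face $v$ of $Z$ is on top. If the next flip is an entry, then by induction $v$ returns to the top, and in between there are landings only on newly entered cycles. Otherwise the flip lands on the gray neighbour of $v$. If this neighbour is not $u$, its black edge is still present, so the next face along $Z$ comes to the top. No flip lands on $t$ or $u$ until the last gray edge of $Z$ is made, and that flip cuts $\{t,u\}$. ∎

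We call such a sequence, including its entry, a **traversal** of $Z$. The interval between two consecutive landings on $Z$ is a **pause**.

**Lemma 2.3.** *Suppose that a gray edge $g$ joins the highest and lowest faces of a run of pancakes in the initial stack. Then some contact inside the run is cut before $g$ is made.*

*Proof.* While the run is intact, the two faces are at its opposite ends and cannot touch. The flip that makes $g$ lands on one of these faces, so it does not itself cut an initial contact inside the run. ∎

If $e$ is the only contact inside the run that is not a bond, we write $e\prec g$. Provided that no bond in the run is cut, $e$ must then be cut before $g$ is made.

We next restrict the signings that matter. Assume that every strip has size $2$ or $3$, and that there is a gap above the plate. A strip is **straight** if its inner contacts are bonds. A strip of size $2$ is **crossed** if changing both of its signs makes it straight. These are the canonical and anti-canonical signings of Hannenhalli and Pevzner (1996). Any other strip is **wrong**, and a signing with no wrong strip is **proper**.

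**Lemma 2.4.** *If every proper signing has $b+c=D$, then a signing with $W$ wrong strips has $b+c\ge D+W$.*

*Proof.* It suffices to show that straightening a wrong strip lowers $b+c$. The contacts at the ends of a strip are gaps, so they are never bonds. Hence $b$ falls by the number $\beta$ of inner contacts that were not bonds.

*Case 1: $\beta=1$.* Only one pancake changes sign, and it is at an end of the strip. Before the change, one component passes through both of its faces and through its inner contact. The change shortens that component by two edges, so $c$ is unchanged.

*Case 2: $\beta=2$.* Two black and two gray edges leave the strip, where an end of the path counts as such an edge. Inside the strip these four are connected in pairs. Changing the pairing adds at most one cycle, and a straight strip contains no cycle. Thus $c$ grows by at most $1$. ∎

## 3 Latches and Blocks

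We now build states in which Lemma 2.3 dictates the order of the flips. Gadgets of a different kind were used to control gap decreasing moves in the NP-hardness proof of Bulteau, Fertin, and Rusu (2015).

### 3.1 Plans

We start from a stack of named **pieces** and unnamed **fillers**, with fillers at the top and bottom. A piece is never divided. A filler may be cut at any interior point, and its two parts are again fillers. A **plan** is a sequence of flips on this stack, and we *define* the goal to be the stack that the plan produces.

Once the plan is fixed, the lowest filler fragment becomes the plate. Every other fragment, and every piece, becomes a straight strip of three pancakes, with one exception given below. Sizes are assigned according to the final order.

For a piece $p$, let $\overline p$ and $\underline p$ be the faces that initially point up and down. When listing pieces from top to bottom, $p$ means that the piece is upright and $p'$ that it is upside down. A **chain** is a maximal run of pieces in the current stack. Its contacts include those with the neighbouring fillers.

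The next lemma is the elementary method for sorting burnt pancakes. Qin, Sun, and Wang (2026) make similar use of it.

**Lemma 3.1.** *If a filler is on top, any $r$ chains can be put into any relative order and orientations by at most $3r$ flips, each cutting the interior of a filler.*

*Proof.* Place the chains from lowest to highest. Flip just beneath the next chain, and flip beneath it again if its orientation requires this. Then flip just above the chains already placed, or in the bottom filler if there are none. ∎

A flip does not disturb anything beneath the spatula. So after applying Lemma 3.1, we can make consecutive landings on chosen faces of contacts in different chains. We insert these preparatory flips without further comment. The symbol $*$ denotes a landing in the interior of a filler.

A **latch** is a chain of two pieces $p\,q$. We **open** it by landing on $\overline q$ and then on $*$, which leaves $p$ and $q$ in different chains. We later **close** it by landing on the filler face that touches $\overline p$, and then on $\underline q$. The black edge of the latch is $\{\underline p,\overline q\}$ and its gray edge is $\{\overline p,\underline q\}$. They satisfy $\{\underline p,\overline q\}\prec\{\overline p,\underline q\}$.

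A **ratchet** consists of two latches, the first opened and closed before the second is opened.

### 3.2 The State $\pi_k$

A **block** is a chain of nine pieces named $1,\dots,9$. Pieces $5$ and $6$ are the exception mentioned above: each becomes a single pancake. The inner black edges of a block are $e_i=\{\underline i,\overline{i+1}\}$. The plan will make the gray edges
$$g_2=\{\overline2,\underline3\},\quad g_4=\{\overline4,\overline6\},\quad g_5=\{\overline5,\underline6\},\quad g_6=\{\underline5,\underline7\},\quad g_7=\{\overline7,\underline8\},$$
as well as the **key** $\{\overline1,\underline9\}$. The key is made in the same way that a latch is closed.

The initial stack holds blocks $1,\dots,k$ from top to bottom, followed by the latches used below, all separated by fillers. Among the latches is one **link** for each block.

The plan opens by landing on $\overline6$ in blocks $1,\dots,k$ in turn, and then on a face $u$ in the interior of a filler beneath block $k$. It continues with rounds $j=k+1,k,\dots,1$. Round $j$ contains the following **common part**, from which operations with an index outside $1,\dots,k$ are omitted:

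> Open a new latch $\ell$. Make the key of block $j-1$. Open link $j-1$. Close $\ell$. Open and close another new latch. Close link $j$.

Round $k+1$ consists of its common part followed by a landing on $u$. For $j\le k$, round $j$ acts on block $j$ as in the table. Here $L$ denotes the rest of the chain beyond $\overline6$, and chains are listed up to reversal.

| Part | Landings | Chains of block $j$ afterwards |
|---|---|---|
| start | | $5'4'3'2'1'9'8'7'6'L$, at the top |
| (a) | $\underline7,\ *$ | $8\,9\,1\,2\,3\,4\,5\,7'6'L$ |
| (b) | $\overline3,\ *$ | $8\,9\,1\,2$ and $3\,4\,5\,7'6'L$ |
| (c) | the common part | unchanged, except that $L$ may grow |
| (d) | $\underline4,\ \underline6,\ \underline8,\ *$ | $3\,4$ and $9\,1\,2$ and $8\,7\,5'6'L$ |
| (e) | a new ratchet | unchanged |
| (f) | $\underline1,\ \underline3,\ \overline6$ | |

Let $\pi_k$ be the resulting state.

**Lemma 3.2.** *The plan can be carried out, and $\pi_k$ has $O(k)$ pancakes. Every proper signing of $\pi_k$ has $b+c=h^G(\pi_k)+2k+1=h^*(\pi_k)$.*

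*Proof.* After the opening, $\underline5$ of block $j$ touches $\overline6$ of block $j+1$, or touches $u$ if $j=k$. The two halves of block $j$ stay in different chains until round $j+1$, so that round can make their key. Its last flip puts $\underline5$ of block $j$ on top, which gives the first row of the table.

Parts (a) and (b) are then possible as listed. For (d), place $L'6\,7\,5'4'3'$ above $2'1'9'8'$. Landing on $\underline4$ brings $5\,7'6'L$ to the top. Landing on $\underline6$ turns this into $7\,5'6'L$, and $\underline8$ still points up. The three landings of (f) are in different chains. Each round has $O(1)$ flips, so there are $O(k)$ fragments and pancakes.

The $k+1$ contacts made in the opening are cut at the ends of the corresponding rounds. No other contact made by the plan is cut again. Hence the path is a single vertex, and round $j$ traces a cycle $C_j$. For $j\le k$ this cycle reads
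$$C_j:\quad e_5\,g_6\,e_7\cdots e_2\cdots e_4\,g_5\,e_6\,g_7\,e_8\cdots e_1\,g_2\,e_3\,g_4. \tag{2}$$

Each gray edge made by the plan joins faces of two different black edges, so it is not a bond. Every initial contact cut between two three-pancake strips, or between such a strip and the plate, is therefore a gap. In the goal, $5$ lies between pieces $6$ and $7$, and $6$ lies between pieces $4$ and $5$. Thus $e_4$ and $e_6$ are gaps as well, while $5$ and $6$ form a crossed strip of size $2$.

To straighten this strip, turn both pancakes over in the initial stack. Then $e_5$ becomes the bond $g_5$, while $e_4$ and $e_6$ become $\{\underline4,\underline5\}$ and $\{\overline6,\overline7\}$. The cycle $C_j$ splits into
$$A_j:\ e_4\,g_6\,e_7\cdots e_2\cdots \qquad\text{and}\qquad B_j:\ e_6\,g_7\,e_8\cdots e_1\,g_2\,e_3\,g_4. \tag{3}$$

So each block contributes $2$ to $b+c-h^G(\pi_k)$ under either choice, and $C_{k+1}$ contributes $1$. The plan has no extra flips, so it is optimal by Lemmas 2.1 and 2.4. ∎

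### 3.3 Entering a Block

The **cycles of block $j$** are $C_j$ if its strip $\{5,6\}$ is crossed, and $A_j,B_j$ if that strip is straight. We call the direction in which the plan follows a cycle **forward**. Lemma 2.3 gives the following constraints:

- $e_2\prec g_2$ and $e_7\prec g_7$ in both cases;
- $e_5\prec g_5$ in the crossed case;
- $e_4\prec g_4$ and $e_6\prec g_6$ in the straight case.

It also shows that the key of a block cannot be made until a cycle of that block has been entered.

Throughout this subsection we consider a solution of a proper signing that cuts no bond inside the blocks and latches involved.

Every cycle contains a ratchet, either in the common part or in (e). It follows that every traversal is forward. Indeed, the ratchet gives two disjoint stretches of the cycle, each running forward from the black edge of a latch to its gray edge. The entry lies outside one of them, and a backward traversal would meet the gray edge of that stretch first.

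**Lemma 3.3.** *Let $Z$ be the first cycle of a block to be entered, and suppose that it is traversed with no extra flip. Then all cycles of the block are completed during this traversal. If the block is upright when $Z$ is entered, then its strip $\{5,6\}$ is crossed and the entry lands on $\overline6$.*

*Proof.* There are three cases.

*Case 1: $Z=C_j$.* By (2), a forward traversal entering anywhere from $e_7$ to $e_4$ makes $g_5$ before cutting $e_5$. One entering anywhere from $e_6$ to $e_1$ makes $g_2$ before cutting $e_2$. The entry therefore cuts $e_3$ or $e_5$.

*Case 2: $Z=A_j$.* Since $e_6\prec g_6$, the cycle $B_j$ is traversed in a pause of $A_j$ before $g_6$ is made. Since $e_7\prec g_7$, the edge $e_7$ is cut before this pause. A forward traversal cuts $e_7$ by making $g_6$, unless it enters at $e_7$. The entry therefore cuts $e_7$.

*Case 3: $Z=B_j$.* Since $e_4\prec g_4$, the cycle $A_j$ is traversed in a pause of $B_j$ before $g_4$ is made. Since $e_6\prec g_6$, the edge $e_6$ is cut before this pause. A forward traversal cuts $e_6$ by making $g_4$, unless it enters at $e_6$. The entry therefore cuts $e_6$.

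This proves the first claim. A forward entry at $e_3$, $e_6$, or $e_7$ puts $\overline4$, $\overline7$, or $\overline8$ on top, respectively. But a flip can only bring a downward face to the top, and these faces point up in an upright block. Only the entry at $e_5$ in Case 1 remains, and it lands on $\overline6$. ∎

**Lemma 3.4.** *Let $2\le j\le k+1$. If $C_j$ is entered before any cycle of block $j-1$, then it cannot be traversed without an extra flip.*

*Proof.* Suppose that it is. The traversal is forward, and it cuts the black edge of the latch $\ell$ before making its gray edge. It therefore follows the stretch between these edges in order. In particular, it makes the key of block $j-1$ before it cuts the black edge of link $j-1$.

Block $j-1$ must be entered in a pause that precedes the making of its key. By Lemma 3.3, all of its cycles are completed in that pause. One of them contains the gray edge of link $j-1$, whose black edge has not yet been cut. This contradicts Lemma 2.3. ∎

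## 4 Topology of Optimal Solutions

We can now answer the question of Section 1.2. We begin with the height to which an optimal solution may have to climb.

**Theorem 4.1.** *For every $k\ge1$, the state $\pi_k$ has $O(k)$ pancakes and satisfies $h^*(\pi_k)=h^G(\pi_k)+2k+1$. Every optimal solution of $\pi_k$ begins with $k$ gap increasing moves.*

*Proof.* The first sentence is Lemma 3.2. By Lemmas 2.1 and 2.4, an optimal solution solves a proper signing and has no extra flips. In particular, it cuts no bond.

We show by induction on $i\le k$ that block $i$ is crossed and that flip $i$ lands on its face $\overline6$. Assume this for all earlier flips. Then blocks $i,\dots,k$ are upright, and neither their cycles nor $C_{k+1}$ have been entered.

Flip $i$ cannot be a step. For $i=1$, the top face has no gray edge. For $i>1$, the top face is $\underline5$ of block $i-1$, and its gray neighbour $\underline7$ points down. Flip $i$ is therefore an entry. By Lemma 3.3, it enters $C_j$ for some $j\ge i$, and it lands on $\overline6$ of block $j$ if $j\le k$. By Lemma 3.4, $j=i$. This completes the induction.

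Each of these $k$ flips cuts the adjacency between $5$ and $6$, and places on $6$ a pancake from outside its block. Both goal neighbours of $6$ belong to its block, so the flip is gap increasing. ∎

By (1), $k$ is the largest number of gap increasing moves possible when $h^*-h^G=2k+1$. Moreover, three moves suffice to take $\pi_k$ below its initial number of gaps, whereas an optimal solution needs at least $2k+1$. Small corrections to the heuristic do not remove the climb: any heuristic within $d$ of $h^G$ rises by at least $k-2d$ over the first $k$ moves.

Theorem 4.1 leaves open the possibility that a few additional moves could replace all of the gap increasing ones. Our second construction rules this out for another family of states.

**Theorem 4.2.** *For every $m\ge1$ there is a state $\rho_m$ with $O(m)$ pancakes such that, for every $\Delta\ge0$, any solution of length $h^*(\rho_m)+\Delta$ contains at least $m-89\Delta$ gap increasing moves.*

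*Proof.* We first construct the state, and then show that few extra flips can affect only few parts of it.

*The construction.* There are $m$ **units**. Each has its own latches and a chain $x\,y\,1\,2\cdots9\,z$, consisting of a block and three further pieces. The plan treats the units one after another, as follows.

1. Open six **early** latches.
2. Land on $\underline x$. This brings $y\,1\cdots9\,z$ to the top, upright.
3. Carry out the plan of Section 3.2 for $k=1$, with the two changes below. It ends with $\overline y$ on top.
4. Land on $\underline z$ immediately.
5. Close six **late** latches. Then open and close one more latch, the **guard**.

The first change concerns the key. After the opening, the block lies in the chain $5'4'3'2'1'y'6\,7\,8\,9\,z$. Place this chain above the upright piece $x$, and land on $\overline z$, $\overline1$, and $\overline x$ in turn. The first two flips bring $9'8'7'6'y\,1\,2\,3\,4\,5$ and then $y'6\,7\,8\,9\,1\,2\,3\,4\,5$ to the top. The third gives the first row of the table, with $L=y\,x$. The piece $z$ is now a chain by itself, so the landing on $\underline z$ can be prepared together with part (f).

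The second change adds four operations at the end of the common part of round 2, at the end of (c), and at the end of (e). In each place, close an early latch, open a late latch, close another early latch, and open another late latch.

Each unit has $O(1)$ flips and contributes two or three cycles: $C_2$ and the cycles of its block. The black edges cut in items 1, 2, 4, and 5 form a **segment** of the path. As in Lemma 3.2, every proper signing has
$$b+c=h^G(\rho_m)+3m=h^*(\rho_m).$$
The cyclic orders (2) and (3) and the constraints of Section 3.3 are unchanged, so Lemmas 3.3 and 3.4 apply to each unit.

*Reduction to a proper signing.* Consider a solution of length $h^*(\rho_m)+\Delta$. By Lemmas 2.1 and 2.4, its signing has at most $\Delta$ wrong strips. Straighten them. The same flips now leave at most $3\Delta$ pancakes upside down, and each can be corrected by appending $M_i,M_1,M_i$ for its position $i$. We obtain a solution of a proper signing with at most $9\Delta$ appended flips and $E\le10\Delta$ extra flips.

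The faces of a unit are those of the pancakes in its pieces, together with the ends of the black edges cut in its part of the plan. Different units have no face in common. A unit is **clean** if no extra flip lands on one of its faces. At most $E$ units are not clean, and no bond inside a piece or block of a clean unit is cut.

*The window of a clean unit.* List the black edges of its segment as $f_i=\{u_i,v_i\}$ for $1\le i\le n$, in the order of the plan, where the plan lands on $u_i$. The gray edges between them are $\{v_i,u_{i+1}\}$. Let $f_s$ be the black edge of the guard. The gray edge of the guard is $\{v_{n-1},u_n\}$, and $s<n-1$.

The first cut of each $f_i$ is a step. Call it forward if it lands on $u_i$, and backward otherwise. Suppose that $i>1$ and $f_i$ is cut forward. Then $v_{i-1}$ was on top, so $f_{i-1}$ was cut earlier. That cut was also forward, since a backward one needs $u_i$ on top. Symmetrically, if $i<n$ and $f_i$ is cut backward, then $f_{i+1}$ was cut backward earlier.

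If $f_s$ were cut backward, the gray edge of the guard would thus be made before its black edge was cut. Hence $f_1,\dots,f_s$ are first cut forward and in this order. The **window** of the unit runs from the first cut of $f_1$ through the first cut of $f_s$.

By Lemma 2.2, until an extra flip occurs, the window consists of steps along this segment and traversals of newly entered cycles. In particular, no other window begins during that time. Two consequences follow. Distinct windows cannot have the same first extra flip, and windows with no extra flip are disjoint.

Call a clean unit **good** if its window has no extra flip. At most $2E$ units are not good.

*The cycles of a good unit.* Let $Z$ be one of its cycles. Apart from the entry, each black edge of $Z$ is first cut by a step that makes an adjacent gray edge. The other end of that gray edge was on top, so its own black edge had already been cut. The edges of $Z$ that have been cut or made therefore always form a connected arc.

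The gray edges of two early latches alternate around $Z$ with the black edges of two late latches. Before the window, neither of these gray edges has been made, because the early latches are still unopened. By its end, both of these black edges have been cut, because the gray edges of the late latches have been made. An arc containing both black edges contains one of the two gray edges. Some flip in the window therefore lands on $Z$, and so $Z$ is traversed entirely within the window.

A cycle traversed in a good window thus belongs either to that unit or to a unit that is not good. There are at most $6E$ cycles of the latter kind. Hence at least $m-8E$ good units have windows in which only their own cycles are traversed.

*The gap increasing move.* Fix such a unit, and let $Z$ be the first of its cycles to be entered. By Lemma 3.4, $Z$ is a cycle of the block. By Lemma 3.3, all cycles of the block are completed during the traversal of $Z$. One of them contains the gray edge of the link, whose black edge lies on $C_2$. So $C_2$ is also traversed during the traversal of $Z$.

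The cycle $C_2$ contains the gray edge $\{\overline x,\underline y\}$. By Lemma 2.3, the path edge $\{\underline x,\overline y\}$ has therefore been cut before $Z$ is entered. The next edge of the path is the gray edge $\{\overline y,\underline z\}$. It has not yet been made, because the run $y\,1\cdots9\,z$ is still intact.

Thus $\overline y$ is on top when $Z$ is entered, and the block is upright beneath it. By Lemma 3.3, the entry lands on $\overline6$. It cuts the adjacency between $5$ and $6$ and places a pancake of $y$ on $6$, so it is gap increasing.

We have found at least $m-8E\ge m-80\Delta$ gap increasing moves. At most $9\Delta$ of them were appended, so the original solution has at least $m-89\Delta$. ∎

**Corollary 4.3.** *There are a constant $\varepsilon>0$ and states $\pi$ with arbitrarily many pancakes $N$ for which every solution without gap increasing moves has length at least $h^*(\pi)+\varepsilon N$ and at least $(1+\varepsilon)h^*(\pi)$.*

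*Proof.* For $\rho_m$, such a solution has $\Delta\ge m/89$. Both $N$ and $h^*(\rho_m)\le N+3m$ are $O(m)$. ∎

The order of this loss is the largest possible, since a solution of length at most $3N$ with no gap increasing move always exists.

## 5 Conclusion

Although the gap heuristic has no local minima, optimal solutions cannot always avoid moves that increase it. We first gave states in which every optimal solution starts with linearly many gap increasing moves. We then gave states in which avoiding such moves costs a constant factor. We have not tried to optimize the constants.

The optimal solutions of our states cut no strips other than those of size $2$. For unrestricted reversals, strips of size at least $3$ never need to be cut (Hannenhalli and Pevzner 1996). We leave open whether any fixed size gives the same guarantee in the pancake puzzle.
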